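# On the number of action switches under imitation dynamics in parallel-link congestion games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many times the average player changes action, net of opposite switches, along an entire trajectory of an imitation dynamics. The games are continuous congestion games on $n$ parallel links with nondecreasing Lipschitz costs. We show that the worst case is governed by a factor $\kappa\ge1$ that measures how far the imitation rates are from the classical monotonicity condition. The number of switches is at most $7\kappa n^2$, for all costs and initial configurations. In particular, it is at most $7n^2$ for the replicator equation and every classical monotone imitation dynamics. For large $n$, and rates that may depend on the whole configuration, the bound is sharp up to a factor $O(\log n)$ for each fixed $\kappa>1$ and uniformly for $2\le\kappa\le n^2$. It is sharp up to an absolute constant for $n^2\le\kappa\le2^{n/10}$.

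## I. Introduction

In imitation dynamics, players meet in pairs and tend to copy the action with the larger reward [3], [4]. The classical theory assumes that all players rank the appeal of the actions according to their rewards. Zino, Como, and Fagnani [1] only require that, between any two actions, the net flow points to the better one. They study convergence in potential games under this weaker assumption, and extend the analysis to networks in [2]. Their Lyapunov argument treats the two classes alike.

We ask how often players change action on the way to equilibrium, and whether the answer distinguishes the two classes. The potential does not settle this, since a switch between almost equally rewarding actions barely changes it.

The closest earlier results that we know are the following. Convergence times to approximate equilibria are bounded in [5] for specific sampling rules, in terms of the elasticity of the costs. With $N$ players and $n$ links, improvement paths have at most $N^2n$ steps [6], which gives no bound per player as $N\to\infty$. Euclidean steepest descent curves of convex functions have length at most a dimensional constant times their diameter [7], but imitation dynamics are not of this form. Total motion has also been studied for averaging systems [8], [9], where the bound of [8] is exponential in the number of agents.

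For parallel-link games, Theorem 4 gives the polynomial bound $7\kappa n^2$, with no dependence on the costs or on the initial shares. Theorem 9 gives the lower bounds stated in the abstract. They show that the bound cannot be lowered below order $n^2/\log n$ once monotonicity is relaxed by any fixed factor. They also show that the full class of [1] permits exponentially many switches.

We borrow two standard ideas: the excess functions of majorization theory [10], and the approximation of a motion by fast alternation of two others [11].

Section II presents the model. Section III proves the upper bound, and Section IV constructs examples with many switches. Section V lists open questions. Technical proofs are in the Appendix. Throughout, $[s]_+=\max\{s,0\}$ and $x(A)=\sum_{i\in A}x_i$.

## II. Congestion Games and Imitation Dynamics

Let $\mathcal A$ be a set of $n\ge2$ actions and $\mathcal X$ the unit simplex over $\mathcal A$. A *parallel-link game* has rewards $r_i(x)=-c_i(x_i)$, where each cost $c_i:[0,1]\to\mathbb R$ is Lipschitz and nondecreasing. Its potential is $\Phi(x)=-\sum_i\int_0^{x_i}c_i$. We write $c_i$ for $c_i(x_i)$ when the configuration is clear.

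As in [1], an *imitation dynamics* is given by Lipschitz functions $f_{ij}$ on $\mathcal X$ whose net rates $g_{ij}=f_{ij}-f_{ji}$ satisfy

$$\operatorname{sgn}g_{ij}(x)=\operatorname{sgn}\big(r_j(x)-r_i(x)\big).\tag{1}$$

In terms of the net flows $J_{ij}=x_ix_j[g_{ij}]_+$, the equations are

$$\dot x_i=\sum_j(J_{ji}-J_{ij}).\tag{2}$$

The support of a solution is constant in time [1, Lemma 2].

**Definition 1.** The *switching number* of a solution is
$$\int_0^\infty\sum_{i,j}J_{ij}(x(t))\,dt .$$

If players only copy strictly better actions, this is the average number of action changes per player. Otherwise it counts changes after cancelling simultaneous opposite ones.

**Definition 2.** An imitation dynamics is *$\kappa$-monotone* if, at every configuration,

$$r_k\le r_i<r_j\le r_l\quad\Longrightarrow\quad g_{ij}\le\kappa\,g_{kl}.\tag{3}$$

We denote by $S(n,\kappa)$ the supremum of the switching number over all parallel-link games with $n$ actions, all $\kappa$-monotone imitation dynamics, and all initial configurations.

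**Example 1 (Classical dynamics).** The classical condition, stated as (7) in [1], is $r_i\ge r_j\iff g_{ki}\ge g_{kj}$. For rewards ordered as in (3), it gives $g_{ij}\le g_{il}\le g_{kl}$. Hence these dynamics, including the replicator equation, are $1$-monotone.

With constant rewards $r_i=i$, the replicator equation has the solution $x_i(t)\propto e^{it-Ni^2/2}$. For large $N$ it passes close to each vertex in turn. Thus $S(n,1)\ge n-1$.

**Example 2 (Unequal sensitivities).** The rule
$$f_{ij}=\tfrac12+\tfrac1\pi\arctan\big(K_{ij}(r_j-r_i)\big),\qquad K_{ij}>0,$$
motivates the wider class in [1, Example 3]. By concavity of the arctangent on $\mathbb R_+$, it is $\kappa$-monotone with $\kappa=\max K_{ij}/\min K_{ij}$.

## III. Switching Number of Imitation Dynamics for Parallel-Link Games

Call $y\in[0,1]^n$ a *profile of level $h$* if $c_i(y_i)\le h$ whenever $y_i>0$, and $c_i(y_i)\ge h$ whenever $y_i<1$. Profiles need not have total mass one.

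The profiles of a given level form a nonempty box. A profile of lower level is entrywise at most one of higher level. The set $\mathcal Y$ of all profiles is compact and contains the all-ones vector $\mathbf 1$. If $x\in(0,1)^n$ and $y$ has level $h$, then

$$c_i(x_i)>h\Rightarrow x_i>y_i,\qquad c_i(x_i)<h\Rightarrow x_i<y_i.\tag{4}$$

Let $E_y(x)=\sum_i[x_i-y_i]_+$. Its one-sided derivative in direction $v$ is $\max_{w\in\Omega}w\cdot v$. Here $\Omega$ is the box of vectors $w\in[0,1]^n$ with $w_i=1$ if $x_i>y_i$ and $w_i=0$ if $x_i<y_i$.

**Lemma 3.** *Let $y\in\mathcal Y$.*

*(i) Along a solution with full support, every $w\in\Omega$ satisfies*
$$-w\cdot\dot x=\sum_{i,j}J_{ij}(w_i-w_j),$$
*and every term is nonnegative. In particular, $E_y$ is nonincreasing.*

*(ii) If $y\ne0$, then $y$ is a limit of profiles $y^m\le y$ with $y^m\neq y$.*

*Proof.* (i) The identity follows from (2). Let $h$ be a level of $y$. If $J_{ij}>0$, then $c_i>c_j$, so $c_i>h$ or $c_j<h$. By (4), $w_i=1$ or $w_j=0$.

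(ii) Let $h=\max_{y_i>0}c_i(y_i)$ be the least level of $y$. If $y$ is not the least point of the box of level $h$, approach it within that box. Otherwise take profiles of level $h-1/m$. They lie below $y$ and differ from it. Their limit points have level $h$ and lie below $y$, so they equal $y$. ∎

We now choose a level by a minimization problem. Flows into actions below that level are controlled through (3). The remaining flows are controlled by exponentially many Lyapunov functions, each with an exponentially small range.

**Theorem 4.** *In a parallel-link game with $n$ actions, every solution of a $\kappa$-monotone imitation dynamics has switching number at most $7\kappa n^2$.*

*Proof.* After deleting unused actions, we may assume that $x(t)\in(0,1)^n$ for all $t$. Put
$$\theta=2^{-n},\qquad q(s)=4\theta\ln(1+s/\theta),\qquad Q(y)=\sum_iq(y_i).$$
Define, for $A\subseteq\mathcal A$,

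$$W(x)=\min_{y\in\mathcal Y}\{2E_y(x)+Q(y)\},$$

$$U_A(x)=\min_{y,z\in\mathcal Y,\ y\le z}\{E_z(x)+z(A)-y(A)+E_y(x)+Q(y)\}.$$

These functions are Lipschitz. They take values in $[0,Q(\mathbf 1)]$, as the choice $y=z=\mathbf 1$ shows. By Lemma 3(i), they are nonincreasing along the solution.

Fix a time $t$ at which they all have time derivatives. Let $y$ attain $W(x(t))$, and let $h$ be a level of $y$.

*Step 1: flows into actions with cost below $h$.* We claim that

$$\sum_{j:\,c_j<h}\ \sum_iJ_{ij}\le-\frac\kappa\theta\,\dot W.\tag{5}$$

We may assume that such an action exists. Then $y\ne0$ by (4). Take $y^m$ as in Lemma 3(ii) and put $s_m=\|y-y^m\|_1$. Along a subsequence, $(y-y^m)/s_m$ tends to some $a\ge0$ with $a\ne0$.

For $\sigma>0$, use $y^m$ as a competitor for $W$ at time $t+s_m/\sigma$. In the limit,
$$\dot W\le\max_{w\in\Omega}\big\{2w\cdot\dot x+\sigma\,(2w-\nabla Q(y))\cdot a\big\}.$$
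By the minimax theorem, a single $w\in\Omega$ works for all $\sigma>0$. Letting $\sigma\to0$ and $\sigma\to\infty$ gives
$$\dot W\le2w\cdot\dot x,\qquad(2w-\nabla Q(y))\cdot a\ge0.$$

Hence some action $k$ satisfies $2w_k\ge q'(y_k)=4\theta/(\theta+y_k)$. Since $w_k\le1$, we have $y_k\ge\theta$. Since $w_k>0$, we have $x_k\ge y_k$, and so $c_k\ge h$. Moreover,
$$w_kx_k\ge\frac{2\theta y_k}{\theta+y_k}\ge\theta.$$

Let $c_j<h$, so that $w_j=0$. Every $i$ with $c_i>h$ has $w_i=1$. For the other actions, (3) gives
$$\sum_{i:\,c_i\le h}J_{ij}\le\kappa\,x_jg_{kj}=\kappa\frac{J_{kj}}{x_k}\le\frac\kappa\theta\,w_kJ_{kj}.$$
Therefore $\sum_iJ_{ij}\le(1+\kappa/\theta)\sum_iJ_{ij}(w_i-w_j)$. Summing over these $j$ and using Lemma 3(i) and $1+\kappa/\theta\le2\kappa/\theta$ proves (5).

*Step 2: the other flows.* We claim that

$$\sum_{j:\,c_j\ge h}\ \sum_iJ_{ij}\le-\sum_A\dot U_A.\tag{6}$$

Take $j$ with $c_j\ge h$ such that $A=\{i:c_i>c_j\}$ is nonempty. Choose $h'$ strictly between $c_j$ and $\min_Ac_i$, and let $z$ be the largest profile of level $h'$. By (4), $E_z(x)=x(A)-z(A)$ near time $t$. No mass flows into $A$, so $-\dot E_z$ equals the total flow out of $A$.

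We show that some minimizer for $U_A$ has second component $z$. The pair $(y,z)$ is admissible, and its value is
$$x(A)-y(A)+E_y(x)+Q(y)\le W(x).$$
Let $(y',z')$ be any admissible pair. By the choice of $z$, either $y'\le z$ or $y'\ge z$.

- If $y'\le z$, replacing $z'$ by $z$ does not increase the value, because $E_{z'}(x)+z'(A)\ge x(A)$.
- If $y'\ge z$, then $x_i<y'_i$ outside $A$. Hence $E_{z'}(x)+z'(A)-y'(A)\ge E_{y'}(x)$, and the value is at least $W(x)$.

So such a minimizer exists. Keep it fixed after time $t$. Its other excess term is nonincreasing, so $-\dot U_A$ is at least the flow out of $A$. Each flow on the left of (6) leaves one of these sets, which proves (6).

Integrating (5) and (6), the switching number is at most
$$(\kappa/\theta+2^n)\,Q(\mathbf 1)=4(\kappa+1)\,n\ln(1+2^n)\le7\kappa n^2.\qquad∎$$

**Remark 1.** The proof only uses (1)–(3) along a path on a finite time interval. Reversing time therefore gives the same bound when each reward $r_i$ is a nondecreasing function of $x_i$. This covers the pure coordination games of [1].

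## IV. Examples with Many Switches

The examples pass a small flow through many intermediate actions with steep costs, whose shares barely move. In this section masses are positive but need not add up to one. We rescale at the end.

### A. Moves and chains

A *move* on a set of actions consists of a partition into two nonempty *sides* $(A,B)$ and positive amounts $H_{ij}$ sent from $i\in A$ to $j\in B$.

- Its *size* is $|H|=\sum H_{ij}$.
- Its *displacement* $v$ is the resulting change of the masses.
- Its *distortion* at $x$ is the ratio of the largest to the smallest of the numbers $H_{ij}/(x_ix_j)$.

Every zero-sum vector $v$ with nonzero entries is the displacement of the *product move* $H_{ij}=|v_i|v_j/v(B)$.

A *chain* is a finite sequence of moves, executed along straight segments. The *gap* of a move is the interval $(\max_Bc_j,\min_Ac_i)$, evaluated at its end. A chain is *valid* if all its gaps are nonempty. Since costs are nondecreasing, the same strict ordering then holds throughout each move.

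The four lemmas of this section are proved in the Appendix.

**Lemma 5.** *Consider a valid chain in the interior of $\mathcal X$ for a parallel-link game. If every move has distortion less than $\kappa$ along its whole segment, then $S(n,\kappa)$ is at least the total size of the chain.*

To *split* a move by a new action $z$ is to replace it by two moves, $H^+$ with sides $(A,B\cup\{z\})$ and $H^-$ with sides $(A\cup\{z\},B)$, whose displacements add up to $(v,0)$. Splitting all moves successively by a list of new actions gives a *refinement*. Its final moves are its *leaves*. Their distortions are evaluated at the initial masses of the original move and the given masses of the new actions.

One splitting is always available. Let $M=x(A)+x(B)+x_z$, and set
$$H^+_{ij}=\frac{x(B)}MH_{ij},\qquad H^+_{iz}=\frac{x_z}M\sum_jH_{ij},$$
$$H^-_{ij}=\frac{x(A)}MH_{ij},\qquad H^-_{zj}=\frac{x_z}M\sum_iH_{ij}.$$
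We call it *neutral*. It does not decrease the total size. It does not increase the distortion either, because in each of $H^\pm$ the new ratios are averages of the old ones.

**Lemma 6.** *Let $I$ be an open interval. Consider a chain, with continuous nondecreasing costs, all of whose gaps meet $I$. Fix a list of new actions with given masses and given initial costs in $I$, and a refinement of each move by this list.*

*For every $\varepsilon>0$, there are increasing affine costs for the new actions and a valid chain in which each old move is replaced by a sequence of multiples of its leaves, such that:*

*(i) the coefficients of each leaf add up to $1$, within $\varepsilon$;*

*(ii) the old masses stay within $\varepsilon$ of the segment of the old move, and finish within $\varepsilon$ of its endpoint;*

*(iii) the new masses stay within $\varepsilon$ of their initial values, and their costs stay in $I$.*

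### B. Two amplifying refinements

Call a move *$b$-balanced* if its actions have total mass in $[2b,4b]$ and all the numbers $|v_i|/x_i$ are within a factor $3$ of one another. Call it *$b$-basic* if it has distortion $1$ and its sides have masses in $[b,2b]$ adding up to $3b$. A $b$-basic move is $b$-balanced.

**Lemma 7.** *Let $0<\eta\le1/12$, and let $b\le b^*$ be powers of two. Put $K=1+\log_2(b^*/b)$, and let $\nu\ge8\eta^{-2}\ln(4K)$ be an integer. Consider a list of $K$ blocks with total masses $b,2b,\dots,b^*$, each consisting of $\nu$ actions of equal mass.*

*Every $b$-basic move $H$ has a refinement by this list in which all leaves have distortion at most $\big(\frac{1+3\eta}{1-3\eta}\big)^2$, and the $b^*$-balanced leaves have total size at least $b^*|H|/(8b)$.*

**Lemma 8.** *Let $\Lambda=4^u$ and $b=2^{-e}$, for integers $u\ge1$ and $2u\le e\le2u+2^u$. There is a list of distinct masses of the form $2^{-l/2}\in(b,1]$ with the following property.*

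*Every $b$-balanced move $H$ has a refinement by this list whose leaves have distortion at most $2^{17}\Lambda$ and total size at least $\Lambda|H|/(4b)$.*

### C. The lower bounds

**Theorem 9.** *(i) For each $\kappa>1$ there is $C_\kappa>0$ such that $S(n,\kappa)\ge C_\kappa n^2/\ln n$ for all large $n$.*

*(ii) There are absolute constants $C>0$ and $n_0$ such that, for $n\ge n_0$,*
$$S(n,\kappa)\ge\begin{cases}C\kappa n^2/\ln n,&2\le\kappa\le n^2,\\ C\kappa n^2,&n^2\le\kappa\le2^{n/10}.\end{cases}$$

*The examples have piecewise linear costs and full initial support. Players only copy strictly better actions, at rates that depend on the whole configuration.*

*Proof.* Let $L\ge1$ and $1\le P\le2^L$ be integers, and let $1\le\kappa'<\kappa$. Suppose we have at most $n-2PL$ auxiliary actions, of total mass at most $6$, with the following property.

(∗) For each power of two $b\in[2^{-3L},2^{-L}]$, some list of auxiliary actions refines every $b$-basic move $H$ into leaves of distortion at most $\kappa'$ and total size at least $\Gamma|H|/b$.

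We first show that then

$$S(n,\kappa)\ge\Gamma PL^2/10.\tag{7}$$

*Step 1: a nominal schedule.* There are $T=PL^2$ stages $(a,p,k)$, in lexicographic order, with $1\le a\le P$ and $1\le p,k\le L$. The pair $(a,p)$ is a *round*.

Introduce one *source* action for each pair $(a,k)$, with initial mass $2^{k-1-2L}$, and one *sink* action for each round. A sink is *active* from the beginning until the end of its own round. Any remaining actions receive mass $1/n$ each.

In stage $(a,p,k)$, put $b=2^{k-1-p-2L}$. Source $(a,k)$ has been halved $p-1$ times, so it has mass $2b$. The active sinks have total mass $b$. The source sends them mass $b$, in proportion to their masses, so each of them doubles.

Suitable positive initial sink masses exist. Indeed, a round ends with active mass at least $2^{-2L}$, whereas the next must begin with at most $2^{-2L-1}$. Assign the difference to the retiring sink and work backwards. The total mass of all actions is at most $9$.

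Divide each stage into short equal moves. Each is $b$-basic. Refine it by (∗), and then neutrally by all other actions not yet involved, in a fixed order. The leaves of each stage have total size at least $\Gamma$.

All nominal masses are bounded below. Hence, if the moves are short enough, each leaf has distortion less than $\kappa$ on a fixed neighbourhood of the corresponding segment.

*Step 2: one game for all stages.* Number the stages $t=1,\dots,T$, and let $\delta>0$ be small. Give the active sinks the constant cost $-2T-2$. During stage $t$, give the current source the constant cost $-2t$.

Apply Lemma 6 to stage $t$, starting from the current masses, with $I=(-2t-1,-2t)$ and $\varepsilon=\delta^{T+1}$. The new actions start at cost $-2t-\frac13$, except that a sink which has just retired starts at $-2t-\frac23$.

Between stages $t$ and $t+1$, insert a move of size $\delta^t$ with $H_{ij}\propto x_ix_j$. Its receiving side consists of the sinks active in stage $t$, and all other actions are on the sending side. The prescribed starting costs make its gap nonempty.

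We check that these prescriptions define nondecreasing costs when $\delta$ is small.

- An action on the sending side of the inserted move loses mass of order $\delta^t\gg\varepsilon$. So the interval of masses it visits in stage $t+1$ lies strictly below the interval it visits in stage $t$. Its prescribed costs are also lower.
- A sink retiring after stage $t$ gains mass of order $\delta^t$, and subsequently changes by $O(\delta^{t+1})$. So all its later intervals lie above the interval it visited while active, where its cost was lowest.

Interpolating linearly, and extending by constants, gives nondecreasing piecewise linear costs for which the whole chain is valid.

The chain stays within $O(\delta)$ of the nominal schedule, so all distortions are less than $\kappa$. Its size is at least $(1-\varepsilon)\Gamma T$. Rescaling to unit mass and applying Lemma 5 proves (7).

*Step 3: the parameters.* We use two families of auxiliary actions. The *blocks* have total masses $2^{-l}$, $0\le l\le3L$, and $\nu=\lceil8\eta^{-2}\ln(4n)\rceil$ actions each. The *ladder* has one action of each mass $2^{-l/2}$, $0\le l\le6L$. Together they have mass less than $6$.

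For (i), choose $\eta\le1/12$ so that the distortion bound of Lemma 7 is below $\kappa$. Take $P=\nu$ and $L=\lfloor n/(20\nu)\rfloor$. For large $n$ there are enough actions for both families, and $P\le2^L$. Lemma 7 with $b^*=1$ gives (∗) with $\Gamma=1/8$. Since $PL^2$ is of order $n^2/\nu$, (7) proves (i). Taking $\eta=1/20$ also proves (ii) for $2\le\kappa\le2^{20}$.

For larger $\kappa$, let $\Lambda$ be the largest power of $4$ with $2^{18}\Lambda\le\kappa$.

If $\kappa\le n^2$, keep $\eta=1/20$ and the same $P$ and $L$. Then $\Lambda\le2^L$ for large $n$. Apply Lemma 7 with $b^*=1/\Lambda$. Then apply Lemma 8 to its $b^*$-balanced leaves, and split the other leaves neutrally. This gives $\Gamma=\Lambda/32$, as required.

If $n^2\le\kappa\le2^{n/10}$, use only the ladder, with
$$P=1,\qquad L=\min\{\lfloor n/10\rfloor,\lfloor\sqrt\Lambda/3\rfloor\}.$$
Then $L$ is of order $n$, and $\Lambda\le2^L$ for large $n$. Since also $3L\le\sqrt\Lambda$, Lemma 8 applies directly to every $b$ in (∗). It gives $\Gamma=\Lambda/4$, and (7) completes the proof. ∎

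## V. Conclusion and Further Work

On $n$ parallel links, classical monotone imitation causes at most $7n^2$ net switches per player, whereas the sign condition (1) alone allows exponentially many. For large $n$ and $2\le\kappa\le2^{n/10}$, the worst case is of order $\kappa n^2$, up to a logarithmic factor that is absent when $\kappa\ge n^2$.

We do not know whether that logarithm is needed. For exactly monotone dynamics we have only shown $n-1\le S(n,1)\le7n^2$. The rules in Theorem 9 use the whole configuration, so rules depending only on reward differences may admit smaller bounds. It would also be useful to know whether a polynomial bound holds when routes share links.

## Appendix

**Proof of Lemma 5.** Let the moves be $H^1,\dots,H^N$, extended by zero outside $A_l\times B_l$, with displacements $v^l$ and initial point $x^0$. Put
$$\Delta_l(x)=\min_{i\in A_l}c_i(x_i)-\max_{j\in B_l}c_j(x_j).$$

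Choose a Lipschitz partition of unity $\chi_l$ on $[0,N]$, with $\int\chi_l=1$ and $\chi_l$ supported in a small neighbourhood of $[l-1,l]$. Let
$$\gamma(s)=x^0+\int_0^s\sum_l\chi_lv^l.$$
If the neighbourhoods are small enough, then on the support of $\chi_l$ we have $\Delta_l(\gamma(s))>0$, and $H^l$ has distortion less than $\kappa$ at $\gamma(s)$.

In particular, $(\Phi\circ\gamma)'$ is positive and continuous. Truncating $\Phi$ to the range of $\Phi\circ\gamma$ and inverting gives a Lipschitz map $s:\mathcal X\to[0,N]$ with $s(\gamma(t))=t$. With $s=s(x)$, define
$$f_{ij}(x)=\varepsilon\,[c_i(x_i)-c_j(x_j)]_++\sum_{l:\,\chi_l(s)>0}\chi_l(s)\,\frac{[\Delta_l(x)]_+}{\Delta_l(\gamma(s))}\,\frac{H^l_{ij}}{\gamma_i(s)\gamma_j(s)}.$$

These functions are Lipschitz and vanish unless $c_i>c_j$. So (1) holds for $\varepsilon>0$.

If the $l$-th term is positive at $(i,j)$, then $\Delta_l(x)>0$. Every action costing at least $c_i$ is then in $A_l$, and every action costing at most $c_j$ is in $B_l$. Hence each term satisfies (3), and so does the sum.

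For $\varepsilon=0$, the curve $\gamma$ solves (2), with total flow $\sum_l|H^l|$. Continuous dependence on $\varepsilon$ over $[0,N]$ gives the claim. ∎

**Proof of Lemma 6.** We add one action $z$ while keeping the property that all gaps meet $I$. The general case follows by iteration, splitting a multiple of a move by the same multiple of its splitting.

Let $z$ have initial mass $m$ and initial cost $\lambda_0$. Set $c_z(s)=\lambda_0+(s-m)/\alpha$, with $\alpha>0$. For the $l$-th move $H$, choose $\lambda_l\in I$ in its gap.

Replace $H$ as follows. First execute the multiple of $H^+$ or $H^-$ that brings $c_z$ from $\lambda_{l-1}$ to $\lambda_l$. Its coefficient is $O(\alpha)$. Then execute the pair $H^+/R$, $H^-/R$ a total of $R$ times.

The old masses deviate from the old segment by $O(\alpha+1/R)$. At the end of each new move, $c_z=\lambda_l+O(1/(\alpha R))$. Choose $\alpha$ small and then $R$ large. At these endpoints $c_z$ lies in $I$, strictly between the costs of the two old sides. So the new gap meets $I$, whichever side contains $z$. Properties (i)–(iii) follow from the same estimates. ∎

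**Proof of Lemma 7.** We describe the refinement as a random binary tree. A node has displacement $v_i=\tau x_iG_i$, where $\tau$ is $\tau_0$ times the probability of the node, and carries the product move.

At the root, set $G_i=-\alpha$ on $A$ and $G_i=\beta$ on $B$, where
$$\alpha=\frac{x(B)}{3b},\qquad\beta=\frac{x(A)}{3b}.$$
Thus $\alpha,\beta\in[\frac13,\frac23]$ and $\alpha+\beta=1$. Matching the displacement of $H$ gives $\tau_0\ge|H|/b$.

For the next action $z$, independently choose $G_z=-\alpha$ with probability $\beta$, and $G_z=\beta$ with probability $\alpha$. Subtract $x_zG_z/M'$ from each $G_i$ in the preceding block, where $M'$ is the mass of that block. For the first block, the actions of $H$ serve as the preceding block. This preserves $\sum_ix_iG_i=0$. Since $G_z$ has mean zero, it is a splitting as long as the signs are preserved.

Stop a branch when an accumulated correction first reaches $\eta/2$ in absolute value, and finish that branch by neutral splittings. Each single correction is at most $2/\nu\le\eta/2$ in absolute value. So, up to and including the stopping node, every $G_i$ is within $\eta$ of its initial value. This preserves the signs and gives the distortion bound.

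The corrections to one block are $\nu$ independent centred variables, each ranging over an interval of length at most $2/\nu$. By the maximal form of Hoeffding's inequality [12], their partial sums reach $\eta/2$ in absolute value with probability at most $2e^{-\nu\eta^2/8}$. The total stopping probability is therefore at most $1/2$.

A leaf that was never stopped has total mass $2b+2b^*$, and all its $|G_i|$ lie in $[\frac14,\frac34]$. It is $b^*$-balanced, and its size is $\frac\tau2\sum_ix_i|G_i|\ge\tau b^*/4$. Summing over these leaves gives at least $\tau_0b^*/8$. ∎

**Proof of Lemma 8.** Put $m_0=b$ and $N=e+2u$. Define the masses $m_1,\dots,m_N$ of the new actions $z_1,\dots,z_N$ by letting $m_j/m_{j-1}=\sqrt2$ in the first $2u$ and last $2u$ steps, and $m_j/m_{j-1}=2$ otherwise. Then $m_N=1$.

The numbers $\omega_j=2^jb/m_j$ run from $1$ to $\Lambda$ with ratio $\sqrt2$, apart from at most $2^u$ extra copies of $2^u$. Hence

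$$\sum_{j=0}^N\frac1{\omega_j}\le5,\qquad\sum_{j=0}^N\omega_j\le5\Lambda.\tag{8}$$

By induction, the total mass $M$ of the actions present at depth $j$ is at most $4m_j$.

*The displacements.* A node at depth $j$ has $|v_i|=\tau\varphi_i$, where $\tau=2^{-j}|H|/(20b)$ and $\varphi_i\ge x_i$. Let $F=\varphi(A)=\varphi(B)$. At the root $F=20b$, and balancedness gives $10/3\le\varphi_i/x_i\le60$.

In the child where the new action $z$ joins $B$, replace $\varphi_i$ by $2\varphi_i-x_i$ on $A$ and by $x_i$ on $B$, and set $\varphi_z=2F-M$. Both sides then sum to $2F-x(A)$. Define the other child symmetrically. The two displacements add up to that of the parent.

In passing from depth $j$ to depth $j+1$, the ratio $F/2^j$ does not increase and drops by at most $2b/\omega_j$. By (8),

$$10\cdot2^jb\le F\le20\cdot2^jb.\tag{9}$$

In particular $\varphi_z\ge16m_j\ge m_{j+1}$, so the construction can continue.

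*The moves.* Put $\varphi'_i=\varphi_i-x_ix(B)/M$ on $A$, and symmetrically on $B$. Both sides of $\varphi'$ sum to $F'=F-x(A)x(B)/M\ge F/2$. The move
$$H_{ik}=\tau\Big(\frac{x_ix_k}M+\frac{\varphi'_i\varphi'_k}{F'}\Big)$$
has the required displacement.

Suppose the latest action added to a side is $z_d$, with $d=0$ if there is none. If $d\ge1$, then $\varphi_{z_d}\le F$ and all other actions on that side have $\varphi_i=x_i$. If $d=0$, each $\varphi_i$ on that side has at most doubled at every step. In both cases,
$$\varphi_i/x_i\le60\cdot2^jb/m_d\quad\text{on that side}.$$
One side has index $j$. Let $d$ now denote the index of the other. By (9) and $M\le4m_j$, the distortion is at most
$$1+2880\,R,\qquad\text{where }R=2^jb/m_d=2^{j-d}\omega_d.$$

*Stopping.* Stop a branch when $R\ge20\Lambda$, and finish it by neutral splittings. At each step $R$ either doubles or becomes at most $2\Lambda$. So $R<40\Lambda$ up to and including the stopping node, and all leaves have distortion at most $2^{17}\Lambda$.

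Choose a branch uniformly at random. Stopping with a given $d$ requires $z_{d+1},\dots,z_{d+k}$ to join the same side, where $k$ is least with $2^k\omega_d\ge20\Lambda$. This has probability at most $2^{1-k}\le\omega_d/(10\Lambda)$. By (8), at least half of the $2^N$ branches never stop.

By (9), each of their leaves has size at least $|H|/2$. Since $2^N=\Lambda/b$, their total size is at least $\Lambda|H|/(4b)$. ∎
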